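# Limits of Motif Counting for Ollivier–Ricci Curvature Bounds in Higher-Order Networks: Indistinguishable Hyperedges and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transport-free lower bounds for Ollivier–Ricci curvature use degrees and triangles, and their worst-case slack is two. We ask how much is gained by counting larger motifs. For maximum degree $\Delta$ and every $\beta<1/9$, we construct two edges with exactly the same counts of all rooted motifs on at most $\Delta^\beta$ vertices. Their curvatures tend to opposite ends of the Jost–Liu interval. The construction extends, with a smaller exponent, to hyperedges of any fixed size, for all three standard walks and every laziness. For certificates that are linear in the counts, we locate two thresholds. With motifs having $\Delta^\beta$ edges away from the root, the optimal slack tends to two for $\beta<1/2$, tends to one for $1/2<\beta<1$, and is asymptotically at most $15/16$ for $\beta>1$.

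## 1. Introduction

The Ollivier–Ricci curvature (ORC) of an edge is defined by a transport problem between the neighborhoods of its endpoints [1]. Jost and Liu [2] and Bauer, Jost, and Liu (BJL) [3] bound it by counting. If both endpoints have degree $\Delta$ and share $\theta\Delta$ neighbors, the uniform walk satisfies

$$3\theta-2\le\kappa\le\theta. \tag{1}$$

Kang and Park [4] carry the lower bound to hypergraphs. They show that its worst-case slack is two and that no function of endpoint mass and overlap improves it. An improvement must therefore use further geometry. The natural transport-free candidates are counts of squares, pentagons, and larger motifs. We ask how large a motif must be before counting it helps in the worst case.

**Contributions.** First, no function of motif counts helps, even for motifs of polynomial size. Theorem 5 gives two hyperedges of size $k$ whose rooted counts agree exactly up to $\Delta^\beta$ vertices, for any $\beta<1/(7k-5)$. Every pair in one hyperedge approaches the upper end of (1), and every pair in the other approaches the lower end. This holds for each overlap $\theta<1$, and the two-sections can be made regular.

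Second, let $\sigma(\Delta,r)$ be the least worst-case slack of a lower bound that is linear in counts of motifs with at most $r$ edges away from the root. Theorems 8 and 10 give

$$
\sigma(\Delta,\Delta^\beta)\;
\begin{cases}
=2-o(1), & 0\le\beta<1/2,\\
=1+o(1), & 1/2<\beta<1,\\
\le 15/16+o(1), & \beta>1.
\end{cases}
\tag{2}
$$

The first barrier comes from squares and the second from pentagons.

Section 4 proves the arithmetic statement behind the examples, and Section 5 builds them. Sections 6 and 7 prove the two sides of (2). Section 8 draws the consequence for screening.

## 2. Related Work

**Limits of local curvature bounds.** Besides the extremal construction of [4], the closest result is that of Micaletto and Nigrelli [5]. They determine the range of ORC compatible with the adjacency lists around one endpoint. An example with endpoint degree four in [6] has equal cycle counts and opposite curvature signs. Query lower bounds for curvature and transport appear in [7], [8]. They do not restrict exact counts, which depend on every nearby edge. We use the encoding of bipartite matching in one edge from [7], [9].

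**Subgraph counts and matchings.** Kapralov, Mitrović, Norouzi-Fard, and Tardos [10] construct graphs with the same depth-$r$ neighborhoods and very different matching numbers. This is the closest precedent for Theorem 5. It uses high-girth lifts, whose size is at least exponential in $r$. Moment matching also underlies support-size lower bounds [11] and Manvel's star forests with equal decks (see [12]). Equal power sums produce trees with equal invariants in [13]. The new feature here is that exact equality, polynomial size, and an asymptotically maximal gap hold together.

**Borrowed techniques.** Lemma 2 adapts Špalek's dual polynomial [14]. The first barrier is the symmetrization argument of Nisan and Szegedy [15]. The second follows Bun, Kothari, and Thaler [16] in using decay of the dual weights to discard heavy inputs. Lemma 9 combines the polynomial behind amplitude amplification [17] with the accounting of growing and stalled rounds from distributed covering algorithms [18], [19]. Its repeated use is modeled on two-pass matching algorithms [20].

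| Information used | Limitation | Source |
|---|---|---|
| Endpoint mass and overlap | Slack $2$ | [4] |
| Cycle counts through the edge | Sign undetermined | [6] |
| Any function of counts, $\Delta^{1/9-\delta}$ vertices | Both ends of (1) remain possible | Theorem 5 |
| Linear in counts, order $o(\sqrt\Delta)$ | Slack $2-o(1)$, sharp exponent | Theorems 8, 10 |
| Linear in counts, order $o(\Delta/\log\Delta)$ | Slack at least $1-o(1)$, sharp exponent | Theorems 8, 10 |

## 3. Preliminaries and Motif Statistics

**Walks and curvature.** Two vertices of a hypergraph are adjacent if they share a hyperedge. Distance $d$, neighborhoods, and degrees refer to this two-section graph. We use the three walks of [21]:

- Equal-Nodes is uniform on $N(x)$.
- Equal-Edges chooses an incident nonsingleton hyperedge uniformly, and then another vertex of it uniformly.
- Weighted-Edges weights a neighbor by the number of hyperedges it shares with $x$.

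For adjacent $x,y$ and $\alpha\in[0,1]$, put

$$\mu_x^\alpha=\alpha\delta_x+(1-\alpha)\mu_x,\qquad \kappa^\alpha(x,y)=1-W_1(\mu_x^\alpha,\mu_y^\alpha).$$

Write $\kappa=\kappa^0$. The curvature of a hyperedge is one minus the mean, or the maximum, of its pairwise transport distances.

**Rooted decks.** Fix a hyperedge $e$ with labeled vertices. For each set $R$ of at most $r$ other vertices, take the hypergraph on $e\cup R$ formed by the hyperedges contained in that set. The *rooted $r$-deck* is the multiset of these hypergraphs, up to isomorphisms fixing $e$ pointwise. It determines all counts, induced or not, of rooted motifs with at most $r$ nonroot vertices.

**Partial plans.** Let $\rho=\mu_x-\mu_y$, $S=\{\rho>0\}$, $S'=\{\rho<0\}$, $c=|\rho|$, and $\tau=\sum_{u\in S}c(u)\le1$. For $q\ge0$ on $S\times S'$, let $|q|$ be its total mass. Its *load* $\ell_q(v)$ is the mass incident to $v$, divided by $c(v)$. Call $q$ a *partial plan* if all loads are at most one. Let $\nu_j$ be the largest mass of a partial plan supported on pairs at distance at most $j$.

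**Lemma 1 (Savings; see [5, Proposition 4.2]).** *With the maximum taken over partial plans,*

$$\kappa=1-3\tau+\max_q\sum_{u,v}(3-d(u,v))q_{uv}\le1-3\tau+\nu_1+\nu_2. \tag{3}$$

*Proof.* The distance $W_1$ is the optimal cost of moving $\rho_+$ to $\rho_-$. Every partial plan extends to such a transport, and all distances involved lie in $\{1,2,3\}$. For the inequality, write $3-d=\mathbf 1_{d\le1}+\mathbf 1_{d\le2}$. ∎

## 4. Separated Lists with Equal Power Sums

We need two short integer lists with equal power sums. One must concentrate near a value $T$, while almost all entries of the other are much smaller than $T$. We first solve the problem with real multiplicities and then round.

### 4.1 Real weights

**Lemma 2 (Weights annihilating polynomials).** *Let $L\ge4$ and $s\ge1$ be integers. There are real weights $w_t$, indexed by $\{0,1,L\}\cup\{L^2i^2:1\le i\le s\}$, such that $\sum_t w_tf(t)=0$ for every polynomial $f$ of degree at most $s$, and*

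$$w_1=1,\qquad w_0<0,\qquad -\frac2L\le w_L<0,\qquad \sum_{t>L}t|w_t|e^{t/(2sL^2)}\le\frac7L. \tag{4}$$

*Proof.* Put

$$\Pi(t)=\prod_{i=1}^s\Big(1-\frac{t}{L^2i^2}\Big),\qquad \Omega(t)=t(t-1)(t-L)\Pi(t),\qquad w_t=\frac{\Omega'(1)}{\Omega'(t)}.$$

The sum $\sum_t w_tf(t)$ is a multiple of a divided difference of order $s+2$, so it vanishes.

On $[0,L]$ we have $1\ge\Pi\ge1-\pi^2/(6L)\ge1/2$. Also $\Omega'(0)=L$, $\Omega'(1)=(1-L)\Pi(1)$, and $\Omega'(L)=L(L-1)\Pi(L)$. This proves the first three assertions in (4).

For $t=L^2i^2$,

$$|\Omega'(t)|=(t-1)(t-L)\frac{(s-i)!\,(s+i)!}{2\,(s!)^2}\ge\frac{t^2}{4}e^{i^2/(2s)},$$

because $(s!)^2/((s-i)!(s+i)!)=\prod_{j=1}^i(1-i/(s+j))\le e^{-i^2/(2s)}$. The last sum in (4) is thus at most $(4/L)\sum_i i^{-2}<7/L$. ∎

### 4.2 Rounding at polynomial cost

These weights cannot be rounded as they stand. Suppose two lists $(a_l),(b_l)$ of length $n$ have equal power sums up to degree $r$, with almost all $a_l=1$ and almost all $b_l=0$. Then $\sum_l(z^{a_l}-z^{b_l})$ is divisible by $(z-1)^{r+1}$. Its value at $-1$ is a nonzero multiple of $2^{r+1}$, which forces $n\ge2^r$. The next lemma shows that a short convolution removes all such obstructions.

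We use three published facts. Polynomial norms are norms of coefficient vectors, and $\mathsf M$ is the Mahler measure.

- A polynomial of degree at most $m$, with coefficients in $\{-1,0,1\}$ and nonzero constant term, vanishes at $1$ to order $O(\sqrt m)$ [22].
- There is an absolute $c_0>0$ such that the following holds for $m\ge3$. The minimal polynomial of a nonzero algebraic integer of degree at most $m$, other than a root of unity, has $\log\mathsf M\ge c_0/(\log m)^3$ [23].
- Landau's inequality states that $\mathsf M(P)\le\|P\|_2$.

**Lemma 3 (Rounding after smoothing).** *For all large $r$ there are integers $s,h$ with $r<s\le r^{1+o(1)}$ and $h=r^{2+o(1)}$, and a polynomial $B$ with nonnegative coefficients, $B(1)=1$, and $\deg B\le h$, with the following property. Let $D\ge h$ be an integer, and let $\Psi\in\mathbb R[z]$ be a multiple of $(z-1)^sB$ of degree at most $D$. Then some multiple $Q\in\mathbb Z[z]$ of $(z-1)^s$, of degree at most $D$, satisfies*

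$$\|Q-\Psi\|_1\le D\sqrt h.$$

*Proof.* Let $m=\lceil2r^2\log_2r\rceil$. For subsets of $\{0,\dots,m\}$, the vector of power sums of degrees $0,\dots,r$ takes at most $(m+2)^{(r+1)(r+2)/2}<2^{m+1}$ values. Hence two subsets have the same vector, as in the classical Prouhet–Tarry–Escott argument.

Subtract their generating polynomials, remove a power of $z$, and adjust the sign. The result is a monic $P$ of degree at most $m$, with coefficients in $\{-1,0,1\}$ and $P(0)\ne0$. Its order of vanishing $s$ at $1$ satisfies $r<s=O(\sqrt m)$. Put

$$J=\lceil(\log m)^5\rceil,\qquad h=(J+1)m,\qquad g=\gcd\big(P(z),P(z^2),\dots,P(z^J)\big).$$

Every root $\zeta$ of $g$ is a root of unity. Otherwise, by Kronecker's theorem, the largest modulus of a conjugate of $\zeta$ is some $\lambda>1$. The corresponding value for $\zeta^j$ is $\lambda^j$. Thus the minimal polynomials of $\zeta,\dots,\zeta^J$ are distinct noncyclotomic factors of $P$. Multiplicativity of $\mathsf M$ gives $c_0J/(\log m)^3\le\frac12\log(m+1)$, which is false for large $m$.

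Consequently $g$ is $(z-1)^s$ times cyclotomic polynomials of orders $q_1,q_2,\ldots\ge2$, with $\sum_l\varphi(q_l)\le m$. Define

$$B(z)=\prod_l\frac{1+z+\dots+z^{q_l-1}}{q_l}.$$

Then $g$ divides $(z-1)^sB$. If $q_l$ has $\omega$ distinct prime factors, then $q_l/\varphi(q_l)\le\omega+1$ and $2^{\omega-1}\le\varphi(q_l)\le m$. Therefore $\deg B\le(2+\log_2m)m\le h$.

We claim that $\Psi$ is a real combination of those polynomials $z^iP(z^j)$, $1\le j\le J$, that have degree at most $D$. Divide $\Psi$ by $P$. The quotient term has the required form. The remainder is divisible by $g$, so it equals $\sum_jU_j(z)P(z^j)$ for some real polynomials $U_j$. Reduce $U_2,\dots,U_J$ modulo $P$, absorbing the changes into $U_1$. The terms with $j\ge2$ then have degree below $h$, and hence so does the first term. This proves the claim.

Express $\Psi$ using a linearly independent subfamily, which has at most $D+1$ members. Round each coefficient independently to an adjacent integer, preserving its expectation, and call the result $Q$. Each member is divisible by $(z-1)^s$ and has squared $2$-norm at most $m+1$. Hence

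$$\mathbb E\|Q-\Psi\|_2^2\le(D+1)(m+1)/4.$$

By Cauchy–Schwarz, some outcome has $\|Q-\Psi\|_1\le\frac12(D+1)\sqrt{m+1}\le D\sqrt h$. ∎

**Proposition 4 (Separated lists).** *For all large $r$ there are positive integers $n\le r^{7+o(1)}$ and $T\le r^{2+o(1)}$, and nonnegative integers $a_1,\dots,a_n,b_1,\dots,b_n$, such that*

$$\sum_la_l^j=\sum_lb_l^j\quad(0\le j\le r),\qquad \sum_l|a_l-T|=o(nT),\qquad \sum_l\min(b_l,T)=o(nT). \tag{5}$$

*Proof.* Take $s,h,B$ from Lemma 3, and set

$$L=\lceil\log r\rceil,\qquad T=Lh,\qquad D=TL^2s^2+h,\qquad N_0=\lceil LD^2\sqrt h/T\rceil.$$

Then $D=r^{4+o(1)}$ and $N_0=r^{7+o(1)}$. With the weights of Lemma 2, the polynomial

$$\Psi(z)=N_0B(z)\sum_tw_tz^{Tt}$$

has degree at most $D$ and is divisible by $(z-1)^sB$. Lemma 3 gives $Q$ with

$$\sum_j|Q_j-\Psi_j|\le N_0/L,\qquad \sum_jj\,|Q_j-\Psi_j|\le N_0T/L. \tag{6}$$

Let the list $a$ contain $j$ with multiplicity $(Q_j)_+$, and let $b$ contain $j$ with multiplicity $(-Q_j)_+$. Since $(z-1)^{r+1}$ divides $Q$, the lists have the same length $n$ and the required power sums.

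The summand of $\Psi$ indexed by $t$ is supported on $[Tt,Tt+h]$, and these intervals are disjoint. Thus (4) and (6) give:

- $n=N_0(1+O(1/L))$;
- at least $N_0(1-1/L)$ entries of $a$ lie in $[T,T+h]$;
- $\sum_la_l\le N_0T(1+O(1/L))$;
- at most $10N_0/L$ entries of $b$ exceed $h=T/L$.

The second assertion of (5) follows from $|a_l-T|=a_l+T-2\min(a_l,T)$. The third follows from the last item. ∎

## 5. Hyperedges with Identical Motif Counts

### 5.1 The construction

**Theorem 5 (Indistinguishable hyperedges).** *Fix $k\ge2$, $\theta\in[0,1)$, and $0<\beta<1/(7k-5)$. For all large $\Delta$ there are hypergraphs $H^+,H^-$ of maximum degree $\Delta$, with the same number of vertices and a root hyperedge $e=\{x_1,\dots,x_k\}$, such that:*

1. *Each $x_i$ has degree $\Delta$, and each pair in $e$ has $\theta\Delta+O(1)$ common neighbors.*
2. *The rooted $\lfloor\Delta^\beta\rfloor$-decks are identical.*
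3. *For all three walks and all $i\ne j$, uniformly in $\alpha\in[0,1]$,*

$$\kappa^\alpha_{H^+}(x_i,x_j)=(1-\alpha)\theta+o(1),\qquad \kappa^\alpha_{H^-}(x_i,x_j)=(1-\alpha)(3\theta-2)+o(1).$$

*The same formulas hold for the curvature of $e$ under mean and maximum aggregation.*

*Proof.* Apply Proposition 4 with $r=\lfloor\Delta^\beta\rfloor$. Let $(\xi_l)$ be the list $a$ for $H^+$ and the list $b$ for $H^-$. For each $(l_2,\dots,l_k)\in[n]^{k-1}$, form a *block*: a complete $k$-partite graph with part sizes

$$(p_1,\dots,p_k)=(T,\xi_{l_2},\dots,\xi_{l_k}).$$

Empty parts are allowed. Assign part $i$ to a class $X_i$. Together the blocks contribute

$$(1+o(1))n^{k-1}T\le r^{7k-5+o(1)}=o(\Delta)$$

vertices to each class, and each contribution is the same for both lists.

Take a further set $C$ of $\lfloor\theta\Delta\rfloor$ vertices, and put $\Delta'=\Delta-(k-1)-|C|$. Use $M$ disjoint copies of every block, with $M$ maximal subject to $|X_i|\le\Delta'$ for all $i$. Fill each class to size $\Delta'$ with $o(\Delta)$ isolated vertices. The hyperedges are $e$, the block edges, and the pairs $\{x_i,v\}$ with $v\in X_i\cup C$. Assertion 1 holds, and all vertices outside $e$ have degree $o(\Delta)$.

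*Equality of decks.* Color the vertices outside $e$ by the classes $X_1,\dots,X_k,C$. Let $F$ be a connected colored graph with between $2$ and $r$ vertices, $j_i$ of which have color $X_i$. It has no color-preserving homomorphism into $H^\pm-e$ unless it is properly colored by $X_1,\dots,X_k$. In that case the number of homomorphisms is

$$M\,T^{j_1}\prod_{i=2}^k\sum_l\xi_l^{\,j_i},$$

with $0^0=1$. By (5), this number is the same for both lists. The counts of single vertices also agree.

Homomorphism counts multiply over components of $F$. Möbius inversion over vertex identifications gives the injective counts, and inclusion–exclusion over nonedges gives the induced counts. Neither step increases the number of vertices. The colored graph induced on $R$ determines the hypergraph on $e\cup R$, so assertion 2 follows.

*Curvature.* Each walk from $x_i$ is within total variation $O(k/\Delta)$ of the uniform measure on $X_i\cup C$. The diameter is at most three, so replacing the walks by these measures changes $W_1$ by $o(1)$. After this replacement, the difference of the lazy measures is

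$$\alpha(\delta_{x_i}-\delta_{x_j})+\gamma(\upsilon_i-\upsilon_j),\qquad \gamma=(1-\alpha)(1-\theta)+o(1),$$

where $\upsilon_i$ is uniform on $X_i$. Hence $\alpha+\gamma\le W_1\le\alpha+3\gamma$.

Let $Z$ be the sum of $\min(p_i,p_j)$ over all copies of blocks. There is a matching of size $Z$ between $X_i$ and $X_j$. In $H^+$, the inequality $\min(p_i,p_j)\ge T-|p_i-T|-|p_j-T|$ and (5) give $Z=(1-o(1))\Delta'$. Transport along this matching shows that $W_1=\alpha+\gamma+o(1)$.

In $H^-$ we have $Z=o(\Delta)$. This is immediate from (5) if $1\in\{i,j\}$. Otherwise use

$$\min(b_l,b_{l'})\le\min(b_{l'},T)+b_l\mathbf 1_{b_{l'}\ge T}.$$

The sum over $l,l'$ is $o(n^2T)$, because $\sum_lb_l=(1+o(1))nT$ and only $o(n)$ entries of $b$ reach $T$.

Let $U$ contain the smaller of parts $i,j$ from each block, breaking ties arbitrarily, so that $|U|=Z$. A vertex of $X_i\setminus U$ and a vertex of $X_j\setminus U$ share no block, and hence are at distance three. The 1-Lipschitz function $d(\cdot,X_j\setminus U)$ takes the values $3,2,1,0$ on $X_i\setminus U$, $x_i$, $x_j$, $X_j\setminus U$, respectively. Integrating it gives $W_1\ge\alpha+3\gamma-o(1)$. This proves assertion 3, and the aggregated formulas follow. ∎

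Distances between distinct nonroot vertices of $H^\pm$ are determined by their colors and adjacency. The decks therefore remain equal if they also record ambient distances.

**Corollary 6 (Matching numbers).** *For every $0<\beta<1/9$ and all large even $v$, there are two bipartite graphs on $v$ vertices with the same induced subgraph counts up to $v^\beta$ vertices, and with matching numbers $(1/2-o(1))v$ and $o(v)$.*

*Proof.* Take $H^\pm-e$ with $k=2$, $\theta=0$, $\Delta=v/2+1$, and a slightly larger exponent. The set $U$ covers all edges of the second graph. ∎

### 5.2 Regular examples

Labeling motif vertices by their degrees does not help either.

**Proposition 7 (Regularity).** *For odd $\Delta$, the two-sections in Theorem 5 can be taken $\Delta$-regular.*

*Proof.* From $K_{\Delta+2}$, remove the edges of a three-vertex path and a perfect matching on the other vertices. The resulting gadget has one vertex of degree $\Delta-1$, and all others have degree $\Delta$. Join each $v\notin e$ to the deficient vertices of $\Delta-\deg v$ new copies, and give the gadget vertices a new color. Old distances and the walks from $e$ are unchanged.

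It suffices to compare homomorphisms of a connected colored $F$, with at most $r$ vertices, into the padded blocks. Classify them up to permutations within each part and among the gadgets at each vertex. A class is counted by a product of falling factorials in the numbers $p_i$ and $\Delta-1-\sum_{j\ne i}p_j$.

A linear factor involving $p_i$ arises in two ways. One is a vertex of part $i$ that is used or carries a used gadget. The other is a used gadget attached to another part. These factors can be charged to distinct vertices of $F$. The count is thus a polynomial of degree at most $r$ in each $p_i$, and (5) makes its sum over blocks the same for both lists. ∎

## 6. Two Barriers for Linear Certificates

Let $\mathcal G_\Delta$ be the class of finite graphs of maximum degree at most $\Delta$ with a root edge $xy$. We use the non-lazy uniform walk, on which the three walks agree.

A *motif* $F$ is a graph with two roots. Its *order* is the number of edges meeting neither root. Let $\operatorname{inj}(F,G)$ count injective homomorphisms sending the roots to $x,y$. A *linear certificate of order $r$* is a finite sum

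$$\Lambda(G)=\sum_Fc_F\operatorname{inj}(F,G)$$

over motifs of order at most $r$, such that $\Lambda\le\kappa$ throughout $\mathcal G_\Delta$. The coefficients may be arbitrary functions of $\Delta$, $\deg x$, $\deg y$, and $|N(x)\cap N(y)|$. Define

$$\sigma(\Delta,r)=\inf_\Lambda\ \sup_{G\in\mathcal G_\Delta}\big(\kappa(x,y)-\Lambda(G)\big).$$

The BJL bound has order zero, so $\sigma\le2$ by [4].

**Theorem 8 (Square and pentagon barriers).**

1. *If $r=o(\sqrt\Delta)$, then $\sigma(\Delta,r)\ge2-o(1)$.*
2. *If $r=o(\Delta/\log\Delta)$, then $\sigma(\Delta,r)\ge1-o(1)$.*

*Proof.* We may assume that $r\ge1$ and that $\Lambda$ has slack at most two. Then $|\Lambda|\le4$ on $\mathcal G_\Delta$. Put $n=\Delta-1$, and join $x,y$ to disjoint sets $X,Y$ of size $n$, respectively. In all graphs below, $\tau=1$ and the coefficients $c_F$ are fixed.

We need one matching estimate. Suppose the pairs in $X'\times Y$, where $X'\subseteq X$, are linked independently with probability at least $\omega/n$. Then the expected maximum matching of links has size at least

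$$|X'|-\delta(\omega)n,\qquad \delta(\omega)=\omega^{-1/2}+e^{-\sqrt\omega}. \tag{7}$$

To see this, match $X'$ greedily. While at least $n/\sqrt\omega$ vertices of $Y$ are free, each attempt fails with probability at most $e^{-\sqrt\omega}$. Once fewer are free, the matching is already large enough.

*Part 1.* Add each edge of $X\times Y$ independently with probability $p$. Then $\phi(p)=\mathbb E\Lambda$ is a polynomial of degree at most $r$, with $|\phi|\le4$ on $[0,1]$. Markov's inequality for polynomials gives $|\phi'|\le8r^2$ there. By (3), $\phi(0)\le-2+4/\Delta$.

Choose $\omega\to\infty$ with $\omega r^2/n\to0$, and take $p=\omega/n$. Then $\mathbb E\Lambda\le-2+o(1)$, whereas (3) and (7) give $\mathbb E\kappa\ge-o(1)$.

*Part 2.* Instead give each $u\in X$ a private set $Z_u$ of $n$ new neighbors. Call the $n^3$ pairs in $\bigcup_uZ_u\times Y$ *optional edges*. A choice of optional edges gives a graph in $\mathcal G_\Delta$ unless some $v\in Y$ meets more than $n$ of them.

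The formula for $\Lambda$ defines a multilinear polynomial of degree at most $r$ in the optional edges. Every choice of at most $r$ edges is admissible. By Möbius inversion, each coefficient has modulus at most $4\cdot2^r$. For large $\Delta$, every choice, admissible or not, therefore satisfies

$$|\Lambda|\le4\cdot2^r(n^3+1)^r\le\Delta^{4r}. \tag{8}$$

Fix $L$, and apply Lemma 2 with $s=r$. Normalize the positive and negative parts of $w$ to probability distributions $P^+,P^-$. Their moments agree up to degree $r$, and

$$P^+(1)\ge1-7/L,\qquad P^-(0)\ge1-9/L,\qquad \mathbb E^\pm\big[te^{t/(2rL^2)}\big]\le6.$$

Draw the values $t_u$, $u\in X$, independently from $P^\pm$. Then include each optional edge at $Z_u$ independently with probability $t_uL/n^2$, which is at most one for large $\Delta$. Every monomial of degree at most $r$ has the same expectation in both models. Hence

$$\mathbb E^+\Lambda=\mathbb E^-\Lambda. \tag{9}$$

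Let $D_v$ count the optional edges at $v\in Y$. For large $\Delta$ we have $L/n\le1/(2rL^2)$. Using $e^a\le1+ae^a$, we get

$$\mathbb E^\pm2^{D_v}\le\big(\mathbb E^\pm e^{tL/n}\big)^n\le(1+6L/n)^n\le e^{6L}.$$

Inadmissible graphs thus have probability at most $ne^{6L}2^{-\Delta}$. By (8) and $r\log\Delta=o(\Delta)$, they contribute $o(1)$ to the expectations of $\Lambda$ and $\kappa$.

There are no edges between $X$ and $Y$, and a vertex with $t_u=0$ is at distance three from all of $Y$. So (3) gives

$$\mathbb E^-\Lambda\le\mathbb E^-\kappa+o(1)\le-2+9/L+o(1).$$

Given the values $t_u$, the pairs $(u,v)$ with $t_u=1$ are at distance two independently, with probability $1-(1-L/n^2)^n\ge L/(2n)$. So (3) and (7) give

$$\mathbb E^+\kappa\ge-1-7/L-\delta(L/2)-o(1).$$

By (9), the worst-case slack is at least $1-16/L-\delta(L/2)-o(1)$. Since $L$ is arbitrary, the claim follows. ∎

## 7. Certificates Attaining the Thresholds

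We now construct partial plans whose entries are low-degree polynomials in the adjacency indicators $a_{uv}$.

An *expression of order $R$* is a finite linear combination of products of adjacency indicators, summed over some of their vertex variables. Each product may contain at most $R$ indicators involving neither root, and coefficients are as in Section 6. Orders add under multiplication. An expression without free variables is a combination of motif counts of order at most $R$: split each sum according to which variables coincide with one another or with a root.

Since $\rho(v)=a_{xv}/\deg x-a_{yv}/\deg y$, every function of $\rho(u),\rho(v)$ has order zero. In particular, restricting to $S\times S'$ and taking loads do not increase order.

### 7.1 An almost maximal plan of low order

Put $K=\lfloor(\log\Delta)^{1/3}\rfloor$ and $\varepsilon=1/\log K$.

**Lemma 9 (Polynomial saturation).** *Let $\Delta\le\Gamma\le\Delta^2$ and $R\ge1$, and let $p_{uv}$ and $g_0(v)$ be expressions of order $R$. Suppose that on every graph in $\mathcal G_\Delta$ we have $0\le g_0\le1$, and $p$ is a partial plan whose positive entries are at least $\min(c(u),c(v))/\Gamma$.*

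*Then there is a partial plan $q$ of order $R\,\Gamma^{1/2}\Delta^{o(1)}$, supported on the support of $p$, with $\ell_q\le g_0$. Moreover, each pair in the support of $p$ has an endpoint at which $\ell_q\ge g_0-\varepsilon$.*

*Proof.* Let $f$ be the polynomial of degree $K-1$ defined by

$$f(\sin^2\phi)=\Big(\frac{\sin K\phi}{K\sin\phi}\Big)^2.$$

On $[0,1]$ it satisfies $0\le f\le1$ and $K^2zf(z)\le1$. If $z=\sin^2\phi\le K^{-2}$ with $0\le\phi\le\pi/2$, then $K\phi\le\pi/2$, and so $f(z)\ge4/\pi^2>1/3$.

Start with $q=0$ and $g=g_0$. In each round, set $t_{uv}=p_{uv}g(u)g(v)$ and update

$$q\leftarrow q+t,\qquad g\leftarrow g-\ell_t,\qquad p_{uv}\leftarrow\tfrac12t_{uv}\big(1+K^2f(\ell_t(u))f(\ell_t(v))\big).$$

If $p$ is a partial plan and $0\le g\le1$, then $\ell_t\le g$. The new $p$ has load at most $\frac12(\ell_t+K^2\ell_tf(\ell_t))\le1$. By induction, $p$ remains a partial plan and $g=g_0-\ell_q$ remains in $[0,1]$.

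Run $I$ rounds, where $I$ is the least integer with

$$(\varepsilon^2K^2/18)^I>\Gamma K^{4K^2}.$$

Suppose a pair $uv$ in the initial support ends with $g(u),g(v)>\varepsilon$. Since $g$ never increases, every round multiplies $p_{uv}$ by at least $\varepsilon^2/2$. A round with $\ell_t(u),\ell_t(v)\le K^{-2}$ multiplies it by at least $\varepsilon^2K^2/18$.

The loads $\ell_t$ at a vertex sum to at most one over all rounds, so at most $2K^2$ rounds fail this condition. The total growth is therefore at least $(\varepsilon^2K^2/18)^IK^{-4K^2}>\Gamma$. This gives $p_{uv}>\min(c(u),c(v))$, which is impossible for a partial plan.

If $p,g,q$ have order $R'$, then $t$ has order $3R'$, and all updated quantities have order at most $6KR'$. Finally,

$$\frac{\log(6K)}{\log(\varepsilon^2K^2/18)}=\frac12+o(1),\qquad K^{4K^2}=\Delta^{o(1)}.$$

Hence $(6K)^I\le\Gamma^{1/2}\Delta^{o(1)}$. ∎

### 7.2 Slack of the resulting certificates

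**Theorem 10 (Certificates past each barrier).**

1. *There is a linear certificate of order $\Delta^{1/2+o(1)}$ with slack at most $1+o(1)$.*
2. *There is a linear certificate of order $\Delta^{1+o(1)}$ with slack at most $15/16+o(1)$.*

*Proof.* For partial plans $q,q^*$ and $\eta\in[0,1]$, the capacity constraints on $q^*$ give

$$|q|\ge\sum_{u,v}q^*_{uv}\big(\eta\,\ell_q(u)+(1-\eta)\ell_q(v)\big). \tag{10}$$

Let $q^*$ attain $\nu_1$.

*Part 1.* Apply Lemma 9 with $g_0=1$, $\Gamma=\Delta$, and

$$p_{uv}=\min(c(u),c(v))\,a_{uv}/\Delta.$$

The resulting plan $q$ is supported on adjacent pairs. Taking $\eta=1/2$ in (10) gives $2|q|\ge(1-\varepsilon)\nu_1$. By (3), $\Lambda=1-3\tau+2|q|$ is a certificate with slack at most $\nu_2+\varepsilon\le1+\varepsilon$.

*Part 2.* Put $\lambda=\ell_q$. Apply Lemma 9 twice more with the same initial $p$:

- For $q'$, take $g_0=\lambda/2$ on $S$ and $g_0=1-\lambda$ on $S'$.
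- For $q''$, take $g_0=1-\lambda$ on $S$ and $g_0=\lambda/2$ on $S'$.

Both plans have order $\Delta^{1+o(1)}$, and $q/2+q'+q''$ is a partial plan. Apply (10) to $q'$ with $\eta=2/3$ and to $q''$ with $\eta=1/3$. This gives

$$|q'|+|q''|\ge\frac13\sum_{u,v}q^*_{uv}\Big(\min\{\lambda(u),1-\lambda(v)\}+\min\{1-\lambda(u),\lambda(v)\}\Big)-2\varepsilon.$$

Write $A_{uv}=\lambda(u)+\lambda(v)$, which is at least $1-\varepsilon$ on adjacent pairs. The sum of the two minima is $\min(A_{uv},2-A_{uv})\ge2-A_{uv}-2\varepsilon$. Also $|q|\ge\frac12\sum q^*_{uv}A_{uv}$. Hence the partial plan

$$\hat q=\tfrac17q+\tfrac67(q/2+q'+q'')$$

satisfies

$$|\hat q|\ge\sum_{u,v}q^*_{uv}\Big(\tfrac27A_{uv}+\tfrac27(2-A_{uv})\Big)-O(\varepsilon)=\tfrac47\nu_1-O(\varepsilon).$$

Next apply Lemma 9 with $g_0=1$, $\Gamma=\Delta^2$, and

$$p_{uv}=\frac{\min(c(u),c(v))}{\Delta^2}\Big(a_{uv}+\sum_za_{uz}a_{zv}\Big).$$

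This is a partial plan, because the bracket is at most $\Delta$ and $|S|,|S'|\le\Delta$. We obtain a plan $\tilde q$ of order $\Delta^{1+o(1)}$ on pairs at distance at most two. By (10), $|\tilde q|\ge(1-\varepsilon)\nu_2/2$.

Applying (3) to the plan $\frac78\hat q+\frac18\tilde q$ shows that

$$\Lambda=1-3\tau+\tfrac74|\hat q|+\tfrac18|\tilde q|$$

is a certificate. It is at least $1-3\tau+\nu_1+\nu_2/16-O(\varepsilon)$, so its slack is at most $15/16+O(\varepsilon)$. ∎

Theorems 8 and 10 together prove (2).

## 8. Application: Limits of Certified Screening

The cascade of [4] accepts a hyperedge early when a lower bound reaches the screening threshold. Call an acceptance rule *sound* if it never accepts a hyperedge whose curvature is below the threshold.

**Corollary 11 (Screening from counts).** *Fix $k,\theta,\beta$ as in Theorem 5, a laziness $\alpha<1$, and a threshold strictly between $(1-\alpha)(3\theta-2)$ and $(1-\alpha)\theta$. For large $\Delta$, the root of $H^+$ exceeds the threshold, but no sound rule depending only on the rooted $\lfloor\Delta^\beta\rfloor$-deck accepts it.*

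*Proof.* A rule that accepted it would also accept the root of $H^-$. ∎

Triangles certify positive curvature once the overlap exceeds $2/3$. For every fixed overlap in $(0,2/3)$, the whole deck can leave the sign undetermined.

## 9. Discussion and Limitations

The exponents $1/2$ and $1$ in Theorem 8 are sharp. We do not claim this for the exponent $1/9$ in the graph case of Theorem 5, but it cannot be raised above $1/2$. In the first certificate of Theorem 10, every summed variable occurs in an indicator counted by the order. Its motifs therefore have $\Delta^{1/2+o(1)}$ vertices, and equal decks of that size force non-lazy curvatures to differ by at most $1+o(1)$. The critical exponent for arbitrary functions of counts thus lies in $[1/9,1/2]$. The constant $15/16$ has not been optimized.

The lower bounds concern motif counts. They do not cover methods that allocate mass to particular pairs, such as the detour refinement of [4], the residual-shell bound [24], or the greedy bound of [5]. They show that such methods use information that small motif counts do not contain.

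All results are asymptotic and worst-case, and the examples control only the root hyperedge. The certificates of Section 7 establish sharpness and are not proposed as fast algorithms.

## 10. Conclusion

The slack of the BJL bound survives exact counting of all motifs up to a power of the degree, in graphs and in hypergraphs. For linear certificates, it first improves at order $\Delta^{1/2+o(1)}$, where it falls from two to one, and it next improves at order $\Delta^{1+o(1)}$. The exact exponent for nonlinear functions of the counts remains open.
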